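# Equilibrium Sets of Traffic Networks with Arc Capacities: Universality and Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** In a traffic network with arc capacities, a flow is an equilibrium if no used path costs more than an unsaturated path. Solutions of the associated variational inequality are equilibria, and we ask what the other equilibria can look like. For each $n$, we construct one series-parallel network, with one origin-destination pair and fixed capacities and demand, such that every compact subset of $[0,1]^n$ is homeomorphic to the set of these other equilibria for suitable Lipschitz, strongly increasing arc costs. If the network may depend on the set, affine costs suffice for finite unions of polytopes, and quadratic costs for compact semialgebraic sets. The same holds, on acyclic networks, for the stricter equilibria of Bernstein and Smith. Consequently, under uniformly convergent costs, equilibrium sets can follow any upper semicontinuous pattern, and approximate equilibrium flows can converge arbitrarily slowly. In contrast, among acyclic networks with one origin-destination pair, equilibrium sets are contractible for all constant costs exactly on the series-parallel ones. They are contractible for all continuous, strictly increasing costs on the extension-parallel ones.

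**Keywords** Traffic networks with arc capacity constraints · saturated paths · variational inequalities · approximate equilibrium flows · universality · series-parallel networks

**Mathematics Subject Classification** 90B20 · 49J40 · 49J53 · 90C31 · 91A14

## 1 Introduction

Without capacities, the equilibria of Wardrop [21] are the solutions of a variational inequality [18], and their arc loads are unique when the arc costs are strictly increasing. With arc capacities, one only asks that no used path be more expensive than an unsaturated path [4,11,13]. Solutions of the variational inequality are still equilibria, but the converse fails. Correa, Schulz and Stier-Moses [4] showed that the equilibrium set may be nonconvex and may contain arbitrarily inefficient flows. Marcotte, Nguyen and Schoeb [15] objected that this definition lets a saturated arc block users who already travel on it. The stricter concept of Bernstein and Smith [2] avoids that defect; see [9, Sect. 2] for a comparison. Diem and Khanh [7] introduced $\varepsilon$-equilibrium flows based on approximately saturated paths. They proved that, under variational convergence, limits of approximate solutions of approximating quasi-variational inequalities are approximate equilibrium flows. All their convergence results for networks start from solutions of the inequalities. This suggests a question: *what can the equilibria missed by the inequality look like, and how do they behave under approximations?*

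We show that they can form any compact subset of a Euclidean cube. This happens with one origin-destination (O/D) pair, a fixed demand, and separable, Lipschitz, strongly increasing arc costs. One series-parallel network serves all compact subsets of $[0,1]^n$ (Theorem 4.1). Passing to Bernstein–Smith equilibria does not remove the phenomenon, although we then use networks that are not series-parallel (Theorem 4.2). Theorem 4.3 shows that, on series-parallel networks, the phenomenon needs flow-dependent costs, and that strictly increasing costs cannot produce it on the smaller class of extension-parallel networks. For approximations, any correspondence between cubes with a compact graph and a scalar parameter can be produced by varying two cost constants, while the solution of the inequality stays fixed (Theorem 5.1). The $\varepsilon$-equilibrium flows of [7] may converge arbitrarily slowly while the $\varepsilon$-solutions of the inequality converge linearly (Corollary 5.2).

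Universality theorems are known for exchange economies [16] and for Nash equilibria of finite games [6,12,20]. The idea of encoding a set by elementary arithmetic steps is taken from the latter works. In our setting, however, each cost is an increasing function of one load, and every path of the graph is available to every user. We exclude unwanted paths by positional weights, a standard device of NP-hardness proofs; see [5] for related hardness results on flows with bounded path costs. The size of the network is fixed by the superposition theorems of Kolmogorov [10] and Bary [1]. To our knowledge, neither universality nor the contractibility results were known for capacitated traffic equilibria.

Section 2 fixes the model. Section 3 encodes compact sets by systems of inequalities and then by flows. Section 4 describes equilibrium sets, Sect. 5 treats approximations, and Sect. 6 contains concluding remarks.

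## 2 Preliminaries

A *network* is a finite acyclic directed multigraph with one O/D pair. A *path* always joins the origin to the destination, and every arc is assumed to lie on a path. Let $L$ and $P$ be the sets of arcs and paths. Arc $\ell$ has a capacity $c_\ell>0$ and a continuous nondecreasing cost $\tau_\ell:[0,c_\ell]\to\mathbb R$.

A *flow* is a vector $H\in\mathbb R^P_+$ whose loads $v_\ell(H):=\sum_{p\ni\ell}H_p$ satisfy $v_\ell(H)\le c_\ell$. Its *value* is $|H|:=\sum_pH_p$. For a demand $d>0$, let $K$ be the set of flows of value $d$, assumed nonempty. The path costs $t_p(H):=\sum_{\ell\in p}\tau_\ell(v_\ell(H))$ define a monotone map $t$. We denote this traffic problem by (TP). It is the case of the model in [7] with single-valued separable costs and a fixed demand, so the weak and strong notions of [7] coincide.

Path $p$ is *used* if $H_p>0$. Arc $\ell$ is *saturated* if $v_\ell(H)=c_\ell$, and a path is saturated if it contains a saturated arc. Set $\rho_q(H):=\min_{\ell\in q}(c_\ell-v_\ell(H))$ and
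$$W(H):=\max\{t_p(H)\mid p\text{ used}\},\qquad U(H):=\min\{t_q(H)\mid q\text{ unsaturated}\},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Definition 2.1** (equilibrium flows) Let $H\in K$ and $\varepsilon\ge0$.

(i) $H$ is an *equilibrium flow*, written $H\in\mathrm{eq(TP)}$, iff $W(H)\le U(H)$.

(ii) $H$ is an *$\varepsilon$-equilibrium flow* iff
$$\min\{H_p,\rho_q(H)\}\,(t_p(H)-t_q(H))\le\varepsilon\quad\text{for all }p,q\in P.\tag{1}$$

(iii) $H$ is a *Bernstein–Smith (BS) equilibrium*, written $H\in\mathrm{eq_{BS}(TP)}$, iff $t_p(H)\le t_q(H)$ whenever $p$ is used and no arc of $q\setminus p$ is saturated.

Part (ii) restates [7, Definitions 5.1 and 5.2], and it reduces to (i) for $\varepsilon=0$. The associated variational inequality is
$$\text{(VI)}\qquad\text{find }H\in K\text{ such that }\langle t(H),F-H\rangle\ge0\text{ for all }F\in K.$$
Replacing $0$ by $-\varepsilon$ defines its *$\varepsilon$-solutions*. Shifting a small amount of flow between two paths shows that $\mathrm{Sol(VI)}\subset\mathrm{eq_{BS}(TP)}\subset\mathrm{eq(TP)}$.

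We allow negative costs only for convenience. For any function $\pi$ on the nodes, adding $\pi(\text{head of }\ell)-\pi(\text{tail of }\ell)$ to $\tau_\ell$ adds the same constant to all path costs, so it changes none of the above notions. If $\pi$ grows fast enough along a topological order, all costs become positive.

A function on an interval is called *regular* if its difference quotients lie in a bounded subset of $[1,+\infty)$. Thus regular costs are Lipschitz and strongly increasing.

**Definition 2.2** (realization) Problem (TP) *realizes* a set $S\subset[0,1]^n$ iff (VI) has a unique solution $H^0$, this flow is isolated in $\mathrm{eq(TP)}$, and there are paths $p_1,\dots,p_n$ such that $H\mapsto(H_{p_1},\dots,H_{p_n})$ is a homeomorphism of $\mathrm{eq(TP)}\setminus\{H^0\}$ onto $S$. With $\mathrm{eq_{BS}}$ in place of $\mathrm{eq}$, we say that (TP) *BS-realizes* $S$.

*Series-parallel* networks are built from single arcs by series and parallel compositions. *Extension-parallel* networks are those for which one factor of each series composition is a single arc. The following known facts (see [17]) follow by induction on the compositions.

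(P1) If $H,H'$ are flows on a series-parallel network and $|H|<|H'|$, then some path has $v_\ell(H)<v_\ell(H')$ on all its arcs.

(P2) In an extension-parallel network, every path has an arc that lies on no other path.

We also need two classical results.

**Theorem 2.1** (superpositions)

(i) (Kolmogorov [10]) *Every continuous function on $[0,1]^n$ has the form $\sum_{j=0}^{2n}g_j\big(\sum_{i=1}^n\psi_{ji}(x_i)\big)$ with continuous univariate functions $g_j,\psi_{ji}$.*

(ii) (Bary [1]) *Every continuous function on a compact interval has the form $a_1\circ b_1+a_2\circ b_2+a_3\circ b_3$ with absolutely continuous functions $a_\nu,b_\nu$.*

## 3 Encodings of Compact Sets

### 3.1 Separable and Monotone Systems

A *separable system* in $x\in[0,1]^N$ consists of equations
$$\sum_{i=1}^N\varphi_{ji}(x_i)=\beta_j,\qquad j=1,\dots,r,\tag{2}$$
with locally Lipschitz $\varphi_{ji}:\mathbb R\to\mathbb R$, and of *guards* for some of the variables. The guard of $x_i$ reads
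$$x_i=0\quad\text{or}\quad 2x_i+\tfrac12\le x_{i'},$$
where $i'\neq i$ is a prescribed index. The system *presents* $S\subset[0,1]^n$ if the projection to the first $n$ coordinates maps its solution set bijectively onto $S$. Since the solution set is compact, this projection is then a homeomorphism.

**Lemma 3.1** (presentations) *Let $S\subset[0,1]^n$ be compact.*

(i) *$S$ is presented by a system without guards in which $N$ and $r$ depend only on $n$.*

(ii) *If $S$ is a finite union of polytopes, it is presented by a system with affine $\varphi_{ji}$.*

(iii) *If $S$ is semialgebraic, it is presented by a system with polynomials $\varphi_{ji}$ of degree at most two.*

*Proof* Start with free variables $x_1,\dots,x_n$. We add variables and constraints so that the new variables are always uniquely determined by $x_1,\dots,x_n$. Call a sum of locally Lipschitz functions of single variables a *quantity*. Affine combinations of quantities are quantities. Two further operations can be applied to a quantity $u$.

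(a) Let $g$ be continuous and of bounded variation on a nondegenerate compact interval containing the values of $u$. Its graph is a rectifiable arc, so it has an injective Lipschitz parametrization $(\alpha,\beta):[0,1]\to\mathbb R^2$, which we extend to $\mathbb R$. Add a variable $s$ and the equation $\alpha(s)-u=0$. This determines $s$, and the quantity $\beta(s)$ equals $g(u)$. For $g(u)=u^2$, we take $\alpha$ affine and $\beta=\alpha^2$.

(b) Let $|u|\le A$ with $A>0$. Add variables $s,s',s''$ with
$$s''=\tfrac12+\tfrac{u}{2A},\qquad 2s-s'=s''-\tfrac12,\qquad s=0\ \text{ or }\ 2s+\tfrac12\le s''.$$
Given the equations and $s'\ge0$, the guard says that $ss'=0$. Hence the new variables are uniquely determined, and $4As=\max\{u,0\}$.

(i) Let $f$ be the distance to $S$, with $f\equiv1$ if $S=\emptyset$. Theorem 2.1(i) expresses $f$ through $(n+1)(2n+1)$ continuous univariate functions. By Theorem 2.1(ii), each of them can be evaluated by six applications of (a). Finally, add the equation $f=0$.

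(ii), (iii) Write $S=\{x\in[0,1]^n\mid\min_a\max_b g_{ab}(x)\le0\}$ with finitely many functions $g_{ab}$. They can be taken affine in case (ii), and polynomial in case (iii) by the finiteness theorem [3, Theorem 2.7.2]. Operation (b) gives maxima and minima, and squaring gives products. Evaluate $\max\{0,\min_a\max_bg_{ab}\}$ and equate it to zero. □

Next we replace equations by inequalities between increasing functions. A *monotone system* in $x\in[0,1]^N$ has rows $j=1,\dots,R$, where $R\ge N$. Its data are signs $\sigma_{ji}\in\{+,-,0\}$ for $j\ne i$, numbers $b_j$, and regular functions $f_i^+,f_i^-$ on $[-2R,2R]$. We call $(N,R,\sigma)$ its *shape*. Set
$$y_i^+:=f_i^+(x_i),\qquad y_i^-:=f_i^-(1-x_i),\qquad y_i^0:=0,$$
$$h_j(x):=\begin{cases}x_j+y_j^++\sum_{i\ne j}y_i^{\sigma_{ji}}-b_j&\text{if }j\le N,\\[2pt] \sum_iy_i^{\sigma_{ji}}-b_j&\text{if }j>N.\end{cases}$$
For $\varepsilon\ge0$, let $Z_\varepsilon$ be the set of $x\in[0,1]^N$ such that $h_j(x)\le\varepsilon$ for every $j>N$ and for every $j\le N$ with $x_j>0$. The solution set of the system is $Z_0$.

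**Lemma 3.2** (reduction to monotone systems) *For every separable system, there are a monotone system and a map $\iota$, which appends copies of the coordinates of $x$, such that $\iota$ maps the solution set of the former onto $Z_0$. Moreover:*

(i) *the shape depends only on $N$, $r$ and the guards, and there are $O(Nr)$ variables and rows;*

(ii) *if all $\varphi_{ji}$ are affine, or of degree at most two, so are all $f_i^\pm$;*

(iii) *if $x$ satisfies the guards and satisfies (2) up to an error $\varepsilon$, then $\iota(x)\in Z_\varepsilon$.*

*Proof* Give the original variables $f^+=f^-=\mathrm{id}$. For each $j$, $i$ and $\epsilon\in\{1,-1\}$, add two variables $\xi=\xi_{ji\epsilon}$ and $\eta=\eta_{ji\epsilon}$ with
$$f^+_\xi(s)=\epsilon\varphi_{ji}(s)+\kappa(s-1),\qquad f^-_\eta(s)=\kappa s,\qquad f_\xi^-=f_\eta^+=\mathrm{id}.$$
The number $R$ of rows will not depend on $\kappa$, so we can take $\kappa$ large enough to make these functions regular on $[-2R,2R]$. The unconditional rows are
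$$x_i+(1-\xi_{ji\epsilon})\le1,\qquad \eta_{ji\epsilon}+(1-x_i)\le1,\qquad \sum_i\big[f_\xi^+(\xi_{ji\epsilon})+f_\eta^-(1-\eta_{ji\epsilon})\big]\le\epsilon\beta_j.\tag{3}$$
The first two say that $\eta_{ji\epsilon}\le x_i\le\xi_{ji\epsilon}$. Since $f^+_\xi(x_i)+f^-_\eta(1-x_i)=\epsilon\varphi_{ji}(x_i)$, the sum in (3) is then at least $\epsilon\sum_i\varphi_{ji}(x_i)$, with equality only if all its variables equal the corresponding $x_i$. Using both signs $\epsilon$, we see that (3) is equivalent to (2) together with $\xi_{ji\epsilon}=\eta_{ji\epsilon}=x_i$.

It remains to choose the conditional row belonging to each variable. If $x_i$ has a guard, take $\sigma_{ii'}=-$, all other signs zero, and $b_i=\frac12$. Then $h_i=2x_i+\frac12-x_{i'}$. For every other variable, take all signs zero and the constant so large that the row always holds. Assertions (i)–(iii) are now immediate. □

### 3.2 Cores

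**Definition 3.1** (cores) A *core* of a monotone system is a network $\Gamma$ with capacities and regular costs, whose maximal flow value is some $X\ge1$, together with an affine map $\Theta$ from $[0,1]^N$ to its flows of value $X$, such that:

(C1) each $x_i$ is the flow of $\Theta(x)$ on a fixed path;

(C2) every flow $H$ of value $X$ with $W(H)\le0$ has the form $\Theta(x)$;

(C3) for each $\varepsilon\ge0$, $W(\Theta(x))\le\varepsilon$ if and only if $x\in Z_\varepsilon$.

The core is *locked* if, for every flow of value $X$ and all distinct paths $p,q$, some arc of $q\setminus p$ is saturated.

**Proposition 3.1** (existence of cores) *Every monotone system has a series-parallel core and also a locked core. Both have $O(NR)$ arcs, and their graphs, capacities and maps $\Theta$ depend only on the shape. If all $f_i^\pm$ are affine, or of degree at most two, so are the costs.*

*Proof* **Weights.** In both constructions, every path contains exactly one arc from each of some disjoint sets $L_0,\dots,L_m$, and each arc of these sets is labelled by a row. For $k\ge1$, choose an injective map $\pi_k:\{1,\dots,R\}\to\{1,\dots,R+1\}$, and put $B:=R+2$. An arc of $L_k$ with label $j$ receives the weight
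$$\pi_k(j)B^k\ \text{ if }k\ge1,\qquad -\sum_{k'=1}^m\pi_{k'}(j)B^{k'}\ \text{ if }k=0.$$
All other arcs have weight zero. The weight of a path is an integer. By uniqueness of expansions in base $B$, it vanishes exactly when all labels on the path coincide. We call such a path *pure*.

Below we specify *base costs*. The actual cost of an arc is its base cost plus $\Lambda$ times its weight, where $\Lambda$ exceeds the absolute base cost of every path under every flow. Then paths of positive weight have positive cost, and pure paths have their base cost. The total weight of a flow is the sum of the path weights multiplied by the path flows. We obtain:

($*$) If a flow $H$ has nonnegative total weight and $W(H)\le0$, then it uses only pure paths.

Write $\nu_i^\sigma$ for the number of rows $j\neq i$ with $\sigma_{ji}=\sigma$.

**The series-parallel core.** Put $X:=R$ and connect stages $0,1,\dots,N$ in series. Stage $0$ consists of parallel arcs $g_1,\dots,g_R$ of capacity $1$. They form $L_0$, and $g_j$ has label $j$.

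Stage $i\ge1$ has two inner nodes, from which arcs $a_i^+$ and $a_i^-$ of capacity $R$ lead to the end of the stage. The arcs leaving the start of the stage have capacity $1$ and form $L_i$:

- For each $j\ne i$, one arc has label $j$. It leads to the tail of $a_i^{\sigma_{ji}}$ if $\sigma_{ji}\neq0$, and to the end of the stage otherwise.
- Two arcs $e_i^+,e_i^-$ have label $i$. They lead to the tails of $a_i^+,a_i^-$, respectively.

This network is series-parallel. Take $\pi_i(j)=j$ for $j\ne i$ and $\pi_i(i)=R+1$. The base costs at load $v$ are
$$g_j:\ v-1-b_j,\qquad e_i^+:\ v,\qquad e_i^-:\ v-D,\qquad a_i^\pm:\ f_i^\pm(v-\nu_i^\pm),$$
and $v-1$ on the remaining arcs. The constant $D$ is chosen below, before $\Lambda$.

Consider a flow of value $R$. If each label carried one unit in each $L_i$, its total weight would be zero. This is the distribution in $L_0$. In $L_i$ with $i\ge1$, each label $j\ne i$ carries at most one unit, and the remainder goes to the heaviest label $i$. So the total weight is nonnegative.

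If also $W\le0$, then ($*$) shows that only pure paths are used. A row $j>N$ has one pure path, which must carry one unit. A row $i\le N$ has two, through $e_i^+$ and $e_i^-$, which must carry $x_i$ and $1-x_i$ for some $x_i\in[0,1]$. These values define a flow $\Theta(x)$ for every $x\in[0,1]^N$, and (C1), (C2) hold.

Under $\Theta(x)$, the loads of $a_i^+$ and $a_i^-$ are $\nu_i^++x_i$ and $\nu_i^-+1-x_i$, so their costs are $y_i^+$ and $y_i^-$. Hence the pure path of a row $j>N$ costs $h_j(x)$, and the pure path through $e_i^+$ costs $h_i(x)$. For large $D$, the pure path through $e_i^-$ has negative cost for all $x$. This gives (C3).

**The locked core.** Put $X:=2R$. Stage $0$ is as before, but with capacities $2$. Stage $i\ge1$ has inner nodes $l^0,l^1,l^2,r^0,r^1,r^2$ and five middle arcs of capacity $X$:
$$a_i^0=(l^0,r^0),\quad a_i^+=(l^1,r^1),\quad a_i^-=(l^1,r^2),\quad a_i'=(l^2,r^1),\quad a_i''=(l^2,r^2).$$
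We omit $a_i^0$ and its ends if $\nu_i^0=0$. *Entry arcs* leave the start of the stage, and *exit arcs* reach its end:

- Each label $j\ne i$ has an entry arc to the tail of $a_i^{\sigma_{ji}}$ and an exit arc from its head, both of capacity $2$.
- Label $i$ has entry arcs to $l^1,l^2$ and exit arcs from $r^1,r^2$, all of capacity $1$.

The entry arcs form $L_{2i-1}$ and the exit arcs form $L_{2i}$. Take $\pi_k(j)=j$ for all $k$. Entry and exit arcs have base cost $v-c_\ell$. Arc $g_j$ has base cost $v-2-b_j$, reduced by $D$ if $j\le N$. The remaining base costs are
$$a_i^0:\ v-2\nu_i^0,\qquad a_i^\pm:\ f_i^\pm(v-2\nu_i^\pm),\qquad a_i':\ v,\qquad a_i'':\ D+v+f_i^+(v).$$

A flow of value $X$ saturates all arcs of all $L_k$, so its total weight is zero. Since a path is determined by its arcs in these sets, the locking property holds.

If $W\le0$, only pure paths are used. A row $j>N$ has one pure path, carrying two units. A row $i\le N$ has four, through $a_i^+,a_i^-,a_i',a_i''$. Its entry and exit arcs in stage $i$ are saturated, so these paths carry $x_i,1-x_i,1-x_i,x_i$ for some $x_i\in[0,1]$. This defines $\Theta$ and gives (C1), (C2).

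Under $\Theta(x)$, the pure path of a row $j>N$ costs $h_j(x)$, and the one through $a_i''$ costs $h_i(x)$. The other pure paths have negative cost for large $D$. Thus (C3) holds. □

## 4 Equilibrium Sets of Traffic Networks

### 4.1 Equilibria Defined by Saturated Paths

We first illustrate the mechanism. Below, juxtaposition denotes series composition and $\parallel$ denotes parallel composition. The symbol $v$ in a cost formula is the load of the arc in question.

*Example 4.1* (a Cantor set on six arcs) Let $S\subset[0,1]$ be compact with $0\in S$. Consider $\big(o\,(u_1\parallel e_1)(u_2\parallel e_2)\big)\parallel z$ with demand $5$. The capacities are $4$ for $o$, $1$ for $e_1,e_2$, and $6$ otherwise. The costs are
$$o:\ v-4,\quad z:\ v-1,\quad u_i:\ 2(v-4)-1,\quad e_1:\ 1+2v+\mathrm{dist}(v,S),\quad e_2:\ 1+2v.$$
Path $ou_1u_2$ is always cheaper than $z$, which is always used. So every equilibrium saturates $o$. Then $z$ is the only unsaturated path and costs $0$, and $oe_1e_2$ is unused. If $x$ and $x'$ are the flows on $oe_1u_2$ and $ou_1e_2$, the remaining equilibrium conditions are
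$$x=0\ \text{ or }\ 2x+\mathrm{dist}(x,S)\le2x',\qquad\qquad x'=0\ \text{ or }\ x'\le x.$$
They hold exactly when $x=x'\in S$. Hence the equilibrium set is homeomorphic to $S$.

In the general construction, the same interaction forces a core to be either empty or full.

**Theorem 4.1** (universality of equilibrium sets)

(i) *For every $n$, there is a series-parallel network with fixed capacities and demand on which every compact set $S\subset[0,1]^n$ is realized by suitable regular arc costs.*

(ii) *A compact set $S\subset[0,1]^n$ is realized on some series-parallel network with regular affine costs if and only if it is a finite union of polytopes.*

(iii) *It is realized on some series-parallel network with regular polynomial costs if and only if it is semialgebraic. Degree two suffices.*

*In the problems constructed, every $\varepsilon$-solution $F$ of* (VI) *satisfies $\|F-H^0\|_1\le2\varepsilon$.*

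*Proof* The set $\mathrm{eq(TP)}$ is described in $K$ by the conditions
$$H_p=0\quad\text{or}\quad v_\ell(H)=c_\ell\text{ for some }\ell\in q\quad\text{or}\quad t_p(H)\le t_q(H)\qquad(p,q\in P).$$
So it is a finite union of polytopes for affine costs, and semialgebraic for polynomial costs. Both properties survive the removal of an isolated point and a projection. This proves necessity in (ii) and (iii).

For the remaining assertions, apply Lemmas 3.1 and 3.2 to $S$, and let $\Gamma$ be the series-parallel core of the resulting monotone system. Denote its path costs by $\gamma_p$, and let $C\ge1$ bound all $|\gamma_p|$. Put
$$Y:=X+1,\qquad M:=Y+C,\qquad E:=MY+1.$$
Consider the series-parallel network
$$\big(o\,(u_1\parallel e_1\parallel\Gamma)\,(u_2\parallel e_2)\big)\parallel z$$
with demand $2Y+1$. The capacities of $o,e_1,e_2$ are $2Y,1,Y$. Those of $u_1,u_2,z$ are $2Y+2$, so these three arcs are never saturated. Add $E$ to the cost of each arc leaving the origin of $\Gamma$, and give the new arcs the costs
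$$o:\ v-2Y,\quad z:\ v-1,\quad u_i:\ M(v-Y)-E,\quad e_1:\ E+v-1,\quad e_2:\ E+v-Y.$$
Let $H^0$ send $2Y$ along $ou_1u_2$ and $1$ along $z$.

*Step 1: the variational inequality.* At $H^0$, path $ou_1u_2$ costs $-2$, path $z$ costs $0$, and every other path costs at least $-1$. Let $F\in K$ put a total flow $m$ on those other paths. As $F_z\ge1$,
$$\langle t(H^0),F-H^0\rangle\ge2(F_z-1+m)-m\ge F_z-1+m=\tfrac12\|F-H^0\|_1.$$
Thus $H^0$ solves (VI). If $F$ is an $\varepsilon$-solution, monotonicity gives
$$\varepsilon\ge\langle t(F),F-H^0\rangle\ge\langle t(H^0),F-H^0\rangle\ge\tfrac12\|F-H^0\|_1.$$
In particular, the solution is unique.

*Step 2: the equilibrium condition.* For every flow in $K$, path $ou_1u_2$ has negative cost, while $z$ is used and has nonnegative cost. So every equilibrium saturates $o$. When $o$ is saturated, $z$ is the only unsaturated path and costs $0$. Hence $H\in K$ is an equilibrium if and only if $o$ is saturated and $W(H)\le0$.

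*Step 3: the other equilibria.* Let $H\ne H^0$ be an equilibrium. Write the flows through $\Gamma,e_1,e_2$ as $X-\delta_0$, $1-\delta_1$, $Y-\delta_2$, with all $\delta_i\ge0$. The loads of $u_1$ and $u_2$ are $Y+\delta_0+\delta_1$ and $Y+\delta_2$. Paths through $o$ that avoid both $u_1$ and $u_2$ cost at least $2E-C-Y>0$ and are unused. Apart from $z$ and $ou_1u_2$, this leaves three types of paths, with costs
$$ou_1e_2:\ M(\delta_0+\delta_1)-\delta_2,\qquad oe_1u_2:\ M\delta_2-\delta_1,\qquad opu_2:\ M\delta_2+\gamma_p,$$
where $p$ is a path of $\Gamma$.

Some path of these types is used, since $H\ne H^0$. If it is of the second or third type, then $M\delta_2\le C$. So $\delta_2<1$, and $e_2$ carries flow. Therefore $ou_1e_2$ is used in every case, and
$$M(\delta_0+\delta_1)\le\delta_2\le Y<M.$$
Hence $\delta_1<1$. So $oe_1u_2$ is used too, and $M\delta_2\le\delta_1$. As $M>1$, these inequalities force $\delta_0=\delta_1=\delta_2=0$.

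Thus $\Gamma$ carries a flow of value $X$ with $\gamma_p\le0$ on all its used paths. By (C2) and (C3), this flow is $\Theta(x)$ with $x\in Z_0$. So $H$ equals the flow $\mathcal H(x)$ that sends $1$ along $z$, $Y$ along $ou_1e_2$, $1$ along $oe_1u_2$, and $\Theta(x)_p$ along each $opu_2$. Conversely, Step 2 shows that $\mathcal H(x)$ is an equilibrium for every $x\in Z_0$. We have proved that
$$\mathrm{eq(TP)}=\{H^0\}\cup\mathcal H(Z_0).\tag{4}$$

The map $\mathcal H$ is affine, and by (C1) the coordinates of $x$ are flows of $\mathcal H(x)$ on fixed paths. No flow $\mathcal H(x)$ uses $ou_1u_2$, so $H^0$ is isolated. Hence (TP) realizes $S$.

The graph, capacities and demand depend only on the shape of the monotone system, which in case (i) depends only on $n$. The degrees of the costs in (ii) and (iii) follow from Lemmas 3.1, 3.2 and Proposition 3.1. □

### 4.2 Bernstein–Smith Equilibria

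The above network relies on a saturated arc $o$ shared by almost all paths, which is the situation criticized in [15]. Universality does not depend on this feature.

**Theorem 4.2** (universality of BS equilibrium sets) *Assertions* (i)–(iii) *of Theorem 4.1 remain true when "realized" is replaced by "BS-realized" and the requirement that the network be series-parallel is dropped.*

*Proof* Necessity in (ii) and (iii) follows as before, with $\ell\in q\setminus p$. For the constructions, let $\Gamma$ be the locked core, with path costs $\gamma_p$.

Start from a path $o_1u_1o_2u_2o_3$ joining the origin to the destination. Attach to it:

- the core $\Gamma$, from the origin to the tail of $o_2$;
- an arc $e_1$, from the head of $o_1$ to the tail of $o_3$;
- an arc $e_2$, from the head of $o_2$ to the destination;
- an arc $z$, from the origin to the destination.

The demand is $3X+1$. Each $o_i$ has capacity $2X$. The arcs $u_i,e_i,z$ have capacity $3X+2$ and are never saturated. Add $E$ to the cost of each arc leaving the origin of $\Gamma$, and use the costs
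$$o_i:\ v-2X,\quad u_i:\ 3(v-X)-E,\quad e_1:\ v-X,\quad e_2:\ E+v-X,\quad z:\ v-1.$$
The paths other than $z$ are of five types:
$$Q_0=o_1u_1o_2u_2o_3,\quad Q_1=\Gamma o_2u_2o_3,\quad Q_2=o_1e_1o_3,\quad Q_3=o_1u_1o_2e_2,\quad Q_4=\Gamma o_2e_2.$$
For $i=1,2,3$, type $Q_i$ avoids $o_i$ and contains the other two arcs $o_j$. Uniformly on $K$, as $E\to+\infty$, type $Q_0$ costs $-2E+O(1)$, type $Q_4$ costs $2E+O(1)$, and all other paths cost $O(1)$. We take $E$ large.

Let $H^0$ send $2X$ along $Q_0$ and $X+1$ along $z$. Put the toll $\theta:=(t_z(H^0)-t_{Q_0}(H^0))/3>0$ on each $o_i$. At $H^0$, paths $Q_0$ and $z$ then have equal tolled costs, and all other paths have larger ones. Since $H^0$ saturates the tolled arcs, $\langle t(H^0),F-H^0\rangle>0$ for all $F\in K\setminus\{H^0\}$. By monotonicity, $H^0$ is the unique solution of (VI).

Let $H$ be a BS equilibrium. Type $Q_4$ is unused, since $z$ is cheaper and unsaturated. Path $z$ is used, since all other paths together carry at most $3X$. Let $m_i$ be the total flow of type $Q_i$. The load of $o_i$ is $m_0+m_1+m_2+m_3-m_i$.

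If $m_i>0$ for some $i\in\{1,2,3\}$, the move to the cheaper path $Q_0$ must be blocked. So $o_i$ is saturated, and therefore $m_i=\min\{m_1,m_2,m_3\}$. It follows that $m_1=m_2=m_3=:m$, and $m\le X$ by the capacity of $\Gamma$.

If $m=0$, the users of $z$ must be blocked from $Q_0$, so $H=H^0$.

If $m>0$, all $o_i$ are saturated, and $m_0=2X-2m$. Then $z$ costs $X-m$, while the used path $Q_3$ costs $2(X-m)$. Hence $m=X$ and $m_0=0$. Now $z,Q_2,Q_3$ cost $0$, and a path of type $Q_1$ through $p$ costs $\gamma_p$. By (C2) and (C3), the flow on $\Gamma$ is $\Theta(x)$ with $x\in Z_0$.

Conversely, consider such a flow with $m=X$ and $x\in Z_0$. No user gains by moving to $z$ or to type $Q_4$. Users of $z$ are blocked from all other paths. For $i\in\{1,2,3\}$, users of type $Q_i$ are blocked by $o_i$ from the other types among $Q_0,\dots,Q_3$. Moves within type $Q_1$ are blocked because $\Gamma$ is locked. So the flow is a BS equilibrium.

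Thus $\mathrm{eq_{BS}(TP)}$ consists of $H^0$ and an affine copy of $Z_0$ on which $Q_0$ is unused. We conclude as in Theorem 4.1. □

### 4.3 Contractible Equilibrium Sets

We return to $\mathrm{eq(TP)}$. The next result shows that Theorem 4.1 fails for constant costs, and that it fails on extension-parallel networks.

**Theorem 4.3** (contractibility)

(i) *On a series-parallel network with constant arc costs, $\mathrm{eq(TP)}$ is contractible. On every other network, it is disconnected for some constant costs, capacities and demand.*

(ii) *On an extension-parallel network with continuous, strictly increasing arc costs, $\mathrm{eq(TP)}$ is contractible.*

*Proof* (i) Let the network be series-parallel and the costs constant. Fix lower bounds $l\ge0$ on the loads. We claim the following.

*If flows $H,H'$ respect these bounds, $|H|\le|H'|$, and $H'$ has least total cost among such flows of its value, then $U(H)\le U(H')$.*

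The claim concerns loads only, and we prove it by induction. It is clear for one arc. In a series or parallel composition, the restrictions of $H'$ to the two factors are again of least cost. In the series case $U$ is additive, so the claim follows.

In the parallel case, we may assume that $U(H')$ is finite and attained by a path $q'$ of the first factor. If $H$ sends no more than $H'$ through this factor, apply the induction hypothesis. Otherwise, (P1) gives a path $q$ of the second factor with $l_\ell\le v_\ell(H)<v_\ell(H')$ on all its arcs. This path is unsaturated for $H$. A small load can be shifted in $H'$ from $q$ to $q'$, so $t_q\le t_{q'}$ by optimality. This proves the claim.

For $H\in\mathrm{eq(TP)}$ and $\theta\in[0,1]$, let $F(H,\theta)$ be the solution of least Euclidean norm of the linear program
$$\min\{\langle t,F\rangle\mid F\ge0,\ |F|=\theta d,\ v(F)\le c-(1-\theta)v(H)\}.$$
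The program is feasible, as $\theta H$ shows. The solution set of a linear program is Lipschitz in the right-hand side wherever it is nonempty [14]. Hence $F(H,\theta)$ is continuous.

Put $H':=(1-\theta)H+F(H,\theta)$. It has least cost among flows of value $d$ with loads at least $l:=(1-\theta)v(H)$. By the claim, the paths used by $H$ cost at most $U(H)\le U(H')$. The paths used by $F(H,\theta)$ cost at most $U(H')$ by optimality. So $H'$ is an equilibrium. It equals $H$ for $\theta=0$ and is independent of $H$ for $\theta=1$, which gives a contraction.

A network that is not series-parallel contains a subdivided Wheatstone bridge [8,19]. That is, it has nodes $1,2,3,4$ and internally disjoint directed segments $12,13,23,24,34$. Join the origin to node $1$ and node $4$ to the destination. The resulting subnetwork has three paths $p_{124},p_{134},p_{1234}$.

Take $d=1$. Give capacity $1$ to one arc of segment $12$ and one arc of segment $34$, and capacity $2$ to all other arcs. Give cost $1$ to one arc of segment $23$, cost $0$ to the other arcs of the subnetwork, and cost $2$ to all arcs outside it.

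Consider the continuous function $\psi(H):=H_{p_{124}}+H_{p_{134}}$ at an equilibrium. If one of these two paths is unsaturated, only paths of cost $0$ are used, so $\psi=1$. Otherwise all flow crosses both arcs of capacity $1$, so $\psi=0$. The unit flows on $p_{124}$ and on $p_{1234}$ are equilibria, so both values occur. Hence $\mathrm{eq(TP)}$ is disconnected.

(ii) For each attainable value $y$, let $H^*(y)$ minimize $\sum_\ell\int_0^{v_\ell(H)}\tau_\ell$ over the flows of value $y$. By strict convexity and (P2), it is unique, and it depends continuously on $y$. It solves (VI) for demand $y$. Write $W(y)$ and $U(y)$ for $W(H^*(y))$ and $U(H^*(y))$.

For $y<y'$, the path given by (P1) is unsaturated for $H^*(y)$ and, by (P2), used by $H^*(y')$. Its cost is no larger under $H^*(y)$ than under $H^*(y')$. Therefore
$$W(y)\le U(y)\le W(y')\le U(y')\qquad(y<y').\tag{5}$$

We construct by induction a value-preserving homotopy, defined on all flows, from $H$ to $H^*(|H|)$, along which $W$ is at most $W(H)$ and $U$ is at least $U(H)$. Its restriction contracts $\mathrm{eq(TP)}$.

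There is nothing to do for one arc. An arc added in series keeps its load during the homotopy, so the required inequalities persist.

For a parallel composition, first run the homotopies of both factors. As $W=\max\{W_1,W_2\}$ and $U=\min\{U_1,U_2\}$, the inequalities hold, and we reach $(H_1^*(y_1),H_2^*(y_2))$. The target has the form $(H_1^*(y_1^*),H_2^*(y_2^*))$. Continue through the flows $(H_1^*(s_1),H_2^*(s_2))$, moving $(s_1,s_2)$ linearly from $(y_1,y_2)$ to $(y_1^*,y_2^*)$.

Suppose, by symmetry, that $y_1>y_1^*$ and $y_2<y_2^*$. The target is an equilibrium, so $W_2(y_2^*)\le U_1(y_1^*)$. With (5), we obtain
$$W_1(s_1)\le W_1(y_1),\qquad W_2(s_2)\le W_2(y_2^*)\le U_1(y_1^*)\le W_1(y_1),$$
$$U_2(s_2)\ge U_2(y_2),\qquad U_1(s_1)\ge U_1(y_1^*)\ge W_2(y_2^*)\ge U_2(y_2).$$
Thus the required inequalities hold throughout. □

## 5 Approximations of Equilibrium Sets

Let $\mathrm{Ls}_k$ denote the Painlevé–Kuratowski outer limit. If the network, capacities and demand are fixed and $t^k\to t$ uniformly, then passing to the limit in (1) gives
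$$\mathrm{Ls}_k\,\mathrm{eq}(\mathrm{TP}^k)\subset\mathrm{eq(TP)}.$$
We show that every behaviour compatible with such an inclusion occurs among the equilibria missed by (VI).

**Theorem 5.1** (universality of parameter dependence) *For every $n$, there is a series-parallel network with fixed capacities and demand, and with two distinguished arcs, that has the following property. For every compact set $\Sigma\subset[0,1]^n\times[0,1]$, there are regular costs such that, for each $\lambda\in[0,1]$, adding $\lambda$ to the cost of the first arc and subtracting it from that of the second gives a problem realizing*
$$\Sigma(\lambda):=\{x\mid(x,\lambda)\in\Sigma\}.$$
*The flow $H^0$ and the paths $p_1,\dots,p_n$ do not depend on $\lambda$. The same holds for BS-realization, on a network that need not be series-parallel.*

*Proof* Present $\Sigma$ by Lemma 3.1(i) and add the equation $x_{n+1}=\lambda$. The new system presents $\Sigma(\lambda)$. In (3), the parameter occurs only in two constants $b_j$, which equal $\lambda$ and $-\lambda$.

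The constants $D,\Lambda,C,M,E$ of the constructions can be chosen uniformly for $\lambda\in[0,1]$. Then $\lambda$ occurs only in the costs of the two corresponding arcs $g_j$. Apply the proofs of Theorems 4.1 and 4.2. □

**Corollary 5.1** (arbitrary limit behaviour) *Let $S,S_k\subset[0,1]^n$ be compact sets, possibly empty, with $\mathrm{Ls}_kS_k\subset S$. On the series-parallel network of Theorem 5.1, there are problems* (TP) *and* $(\mathrm{TP}^k)$ *with regular costs that realize $S$ and $S_k$ and satisfy $\|t^k-t\|_\infty\le1/k$. Their variational inequalities all have the same unique solution.*

*Proof* The set $\Sigma:=(S\times\{0\})\cup\bigcup_k(S_k\times\{1/k\})$ is compact. Take $\lambda=0$ and $\lambda=1/k$ in Theorem 5.1. □

*Remark 5.1* The bifunctions $\Phi^k(H,F)=\langle t^k(H),F-H\rangle$ of Corollary 5.1 converge uniformly on the fixed compact set $K\times K$ to a continuous limit $\Phi$. So $-\Phi^k$ converge to $-\Phi$ in each of the epi/hypo and lopsided senses of [7]. Nevertheless, one may take $S_k=\emptyset$ and $S=[0,1]^n$. A whole cube of equilibria then stays at a positive distance from the equilibria of all approximating problems.

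Finally, (1) and compactness imply that $\varepsilon$-equilibrium flows approach $\mathrm{eq(TP)}$ as $\varepsilon\to0$. No general rate is available.

**Corollary 5.2** (slow convergence of approximate equilibria) *Let $\omega:(0,1]\to(0,1]$ be nondecreasing with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There is a problem with regular costs, on a series-parallel network independent of $\omega$, such that:*

(i) *it has exactly two equilibrium flows;*

(ii) *for each $\varepsilon\in(0,1]$, some $\varepsilon$-equilibrium flow is at distance at least $\omega(\varepsilon)$ from both, in the maximum norm;*

(iii) *every $\varepsilon$-solution of* (VI) *lies within $2\varepsilon$ of $H^0$.*

*For $\omega(\varepsilon)=\varepsilon^{2^{-m}}$, properties* (i)–(iii) *can also be obtained with regular costs of degree at most two, on a series-parallel network with $O(m^4)$ arcs.*

*Proof* In the construction of Theorem 4.1, $\mathcal H(x)$ is an $\varepsilon$-equilibrium flow whenever $x\in Z_\varepsilon$. Indeed, $z$ is its only unsaturated path and costs $0$. The used paths through $\Gamma$ carry at most one unit and cost at most $\varepsilon$ by (C3), and the other used paths cost $0$. So (1) holds.

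By (4) and Lemma 3.2(iii), it now suffices to find a separable system without guards whose only solution is $0$, and which is satisfied up to an error $\varepsilon$ at a point with first coordinate $\omega(\varepsilon)$. Note that every $\mathcal H(x)$ is at distance at least $2Y>1$ from $H^0$.

For general $\omega$, set
$$\psi(s):=\inf\big(\{1\}\cup\{\varepsilon\in(0,1]\mid\omega(\varepsilon)\ge s\}\big),\qquad\varphi(x):=\int_0^x\psi(s)\,ds.$$
The function $\psi$ is nondecreasing, at most $1$, and positive on $(0,1]$. Hence $\varphi$ is Lipschitz and vanishes in $[0,1]$ only at $0$. Moreover, $\varphi(\omega(\varepsilon))\le\psi(\omega(\varepsilon))\le\varepsilon$. Use the single equation $\varphi(x)=0$.

For the last assertion, use the equations $x_{i+1}=x_i^2$ for $i=1,\dots,m$ and $x_{m+1}=0$. The point $x_i=\varepsilon^{2^{i-1-m}}$ violates only the last equation, by $\varepsilon$. The monotone system has $O(m^2)$ variables and rows, so the network has $O(m^4)$ arcs. □

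## 6 Concluding Remarks

With arc capacities, the variational inequality can have a unique and stable solution while the remaining equilibria form an arbitrary compact subset of a cube, with arbitrary upper semicontinuous dependence on a scalar parameter. This holds for both equilibrium concepts considered here. Convergence results obtained through the inequality, such as those of [7], therefore concern a selection from the equilibrium set. Stronger conclusions about the whole set need further assumptions, such as those of Theorem 4.3.

Our networks are specially designed. They use large cost coefficients, exact ties and, outside the affine case, costs that need not be convex. We have not determined which sets can be realized with convex costs, or which topological types persist under all small perturbations of the data. For increasing costs, Example 4.1 and Theorem 4.3(ii) also leave open the exact list of series-parallel networks whose equilibrium sets are always connected.
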